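# Oblivious PAC Learning with the Fewest Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns (1992) proposed detecting inclusions between independently learned concepts by letting each run output $k$ hypotheses from the concept class and comparing the lists. He proved that $k=1$ fails for every nontrivial class, and that $k=2$ suffices for classes closed under intersection. We ask how large $k$ must be when such structure is absent. For parity functions on $n$ variables the answer is $(1+o(1))\sqrt n$. For any countable class of pairwise incomparable concepts it is $(1+o(1))\sqrt L$, where $L$ is the proper list replicability number of the class. If the hypotheses are divided into $a$ weak and $b$ strong ones, the exact condition is $ab\ge L$. For an arbitrary countable class, the same bounds give the number of hypotheses that two independent runs must output in order to have one in common.

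## Introduction and Motivation

In the model of (Kearns 1992), a learning algorithm is run on several target concepts, and the runs share neither examples nor random bits. Inclusions among the targets must afterwards be read from the outputs. In the *multiple hypothesis method*, each run outputs up to $k$ accurate hypotheses from the concept class. We declare $f_1\supseteq f_2$ when some hypothesis for $f_1$ contains some hypothesis for $f_2$.

Kearns defines the method for every $k$, but his results concern only $k=1$ and $k=2$. Does a third hypothesis ever help, and if so, how many are needed?

His two-hypothesis algorithm uses the order of the class: a slightly too specific hypothesis from one run fits inside a better hypothesis from another. Many classes leave no room for this. No nonzero parity function contains another, so two runs on the same parity can recognize each other only by outputting the very same hypothesis.

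The relevant parameter turns out to be the *list replicability number* $L$ (Chase, Moran and Yehudayoff 2023; see also Dixon et al. 2023). This is the least size of a list, depending on the target and the distribution, to which the output of a learner can be confined. Two runs can obtain a common hypothesis by each outputting all the likely members of this list. We show that far fewer hypotheses are needed:

1. **A Product Law:** Suppose that $a$ weak hypotheses of one run are compared with $b$ strong hypotheses of another. A common hypothesis can be guaranteed if and only if $ab\ge L$.

2. **A Sharp Square Root Law:** With a single list per run, the least possible length is $(1+o(1))\sqrt L$. Two hypotheses suffice if and only if $L\le3$.

3. **Parities:** Both laws hold for inclusion testing of parities, with $n$ in place of $L$ and with polynomial sample size.

None of these list lengths depends on the accuracy or the confidence.

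We first explain where the square root comes from and define the model. We then prove the lower bounds. The upper bounds are reduced to a combinatorial selection problem, and a simple solution of that problem gives about $\sqrt{2L}$ hypotheses. Our main technical result, proved last, replaces the constant $\sqrt2$ by the optimal constant $1$.

## Why a Square Root?

Families of pairwise intersecting sets are studied in distributed computing as *quorum systems*. Grids and triangular walls on $N$ elements have quorums of size $O(\sqrt N)$ (Lovász 1973; Peleg and Wool 1997). Projective planes achieve about $\sqrt N$ (Maekawa 1985), which is optimal if all elements are used equally often (Naor and Wool 1998). A square root saving from a matrix arrangement also appears in recent work on tree covers of metric spaces (Petruschka, Petruschka and Tzalik 2026).

In our setting the elements are $N$ attempts to compute a canonical hypothesis. Almost all of the attempts may fail, and two runs may disagree about which ones failed. Grids and walls adapt readily to this. Lines of a projective plane do not, since the single point common to two lines will usually be a failure. Reaching the constant $1$ requires a design in which each failed element of a quorum can be replaced by about one successful element, wherever the failures lie.

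The birthday paradox also suggests a square root, but the number of random hypotheses it requires grows with the desired confidence. To compare all pairs in a large pool of runs, we need arbitrarily high confidence at a fixed list length.

## The Learning Model

Let $\mathcal F$ be a class of concepts over $X$. We take $\mathcal F$ to be countable to avoid questions of measurability. An *instance* is a target $f\in\mathcal F$ together with a distribution $\mathcal D$ over $X$. An algorithm receives independent examples $(x,f(x))$ with $x$ drawn from $\mathcal D$. Their number may depend on the accuracy $\epsilon$ and the confidence parameter $\delta$, but not on the instance.

A hypothesis $h$ is *$\epsilon$-good* if $\mathcal D[h\,\Delta\, f]\le\epsilon$. As in (Kearns 1992), **hypotheses belong to $\mathcal F$**. A pair $(f_1,f_2)$ is *$\epsilon$-fair* if each of $f_1-f_2$ and $f_2-f_1$ is either empty or of probability at least $2\epsilon$.

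**Definition 1** *$\mathcal F$ is* $(a,b)$-testable *if for all $\epsilon,\delta>0$ some algorithm outputs at most $a$ weak and at most $b$ strong hypotheses, with the following guarantee. For any $\mathcal D$ and any $\epsilon$-fair pair $(f_1,f_2)$, independent runs on $f_1$ and $f_2$ satisfy, with probability at least $1-\delta$:*

- *(Learning) every hypothesis is $\epsilon$-good for its target, and*
- *(Inclusion Testing) $f_1\supseteq f_2$ if and only if some strong hypothesis for $f_1$ contains some weak hypothesis for $f_2$.*

*$\mathcal F$ is* $k$-testable *if this can be done with one list of at most $k$ hypotheses serving in both roles.*

Kearns's algorithm shows that intersection-closed classes of finite VC dimension are $(1,1)$-testable, and hence $2$-testable.

**Definition 2** *$\mathcal F$ admits* $(a,b)$-agreement *if for all $\epsilon,\delta>0$ some algorithm outputs at most $a$ weak and at most $b$ strong hypotheses, with the following guarantee. In two independent runs on the same instance, with probability at least $1-\delta$, all hypotheses are $\epsilon$-good and some strong hypothesis of the first run equals some weak hypothesis of the second. We define* $k$-agreement *in the same way, using a single list.*

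**Definition 3** *An algorithm that outputs one hypothesis is* $\ell$-list replicable *with parameters $\epsilon,\delta$ if, for every instance, some set of at most $\ell$ $\epsilon$-good hypotheses contains its output with probability at least $1-\delta$. We write $L(\mathcal F)$ for the least $\ell$ that is achievable for all $\epsilon,\delta>0$, or $\infty$ if there is none.*

We call $\mathcal F$ an *antichain* if none of its concepts contains another.

**Lemma 1** *An antichain is $(a,b)$-testable if and only if it admits $(a,b)$-agreement. It is $k$-testable if and only if it admits $k$-agreement.*

**Proof:** The pair $(f,f)$ is fair, and containment in an antichain is equality, so testing gives agreement.

Conversely, run an agreement algorithm with parameters $\epsilon/2,\delta/2$. The only true inclusions have $f_1=f_2$, and these are detected. False inclusions are excluded by Kearns's observation that $h_1\supseteq h_2$ implies
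$$\mathcal D[f_2-f_1]\le \mathcal D[h_1\,\Delta\, f_1]+\mathcal D[h_2\,\Delta\, f_2].\tag{1}$$
■(Lemma 1)

We will twice use the following estimate. Let $H\subseteq\mathcal F$ be a random set of size at most $c$. Let $p_h=\Pr[h\in H]$, and let $\hat p_h$ be the frequency of $h$ in $T$ independent copies of $H$. The variances of the $\hat p_h$ sum to at most $c/T$, so
$$\Pr\Big[\sup_h|\hat p_h-p_h|>\zeta\Big]\le \frac{c}{T\zeta^2}.\tag{2}$$

## Two Hypotheses Do Not Suffice

We first convert agreement into list replicability. The use of frequency estimates follows (Chase, Moran and Yehudayoff 2023).

We also use the fractional matching bound of (Füredi 1981), in this form: *if $T$ nonempty sets of size at most $k$ intersect pairwise, with repetitions allowed, then some element lies in at least $Tk/(k^2-k+1)$ of them.* The obvious bound $T/k$ would suffice for our asymptotic results.

**Theorem 2** *Fix $\epsilon$ and a set of instances. If $(a,b)$-agreement is achievable on these instances for every $\delta$, then so is $ab$-list replicability. If $k$-agreement is achievable for every $\delta$, then so is $(k^2-k+1)$-list replicability.*

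**Proof:** Put $(c,\ell)=(a,ab)$ in the first case and $(c,\ell)=(k,k^2-k+1)$ in the second. Let $\zeta=c/(2\ell(\ell+1))$ and $T\ge 2c/(\delta\zeta^2)$. Run the agreement algorithm $T+1$ times with a confidence parameter
$$\delta_0<\min\Big\{\frac{\delta}{2(T+1)^2},\ \frac c{\ell+1}\Big\}.$$
Output a hypothesis that occurs most often in the first $T$ weak lists.

Let $p_h$ be the probability that a weak list contains $h$. By (2), with probability at least $1-\delta$ all ordered pairs of runs agree and all frequencies are accurate to within $\zeta$. Assume this happens.

Some hypothesis then has frequency at least $c/\ell$. In the first case this is because the last strong list meets all $T$ weak lists. In the second case it is Füredi's bound. Our output therefore has $p_h\ge c/\ell-\zeta>c/(\ell+1)$.

Since $\sum_hp_h\le c$, at most $\ell$ hypotheses have $p_h>c/(\ell+1)$. Each of them is $\epsilon$-good, because $p_h>\delta_0$. ■(Theorem 2)

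Let $\mathrm{PAR}_n$ be the class of all linear functions from $\mathbb F_2^n$ to $\mathbb F_2$. We take the input space to be the nonzero vectors, since every parity vanishes at $0$. All nonzero parities have equally many positive points. Thus $f_1\supseteq f_2$ holds exactly when $f_1=f_2$ or $f_2=0$.

The next proof is a version of the topological argument of (Chase, Moran and Yehudayoff 2023). It uses Lebesgue's covering theorem (see Hurewicz and Wallman 1941): *if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite facets, then some point lies in $d+1$ of them.*

**Theorem 3** *If $\mathrm{PAR}_n$ is $(a,b)$-testable then $ab\ge n$. If it is $k$-testable then $k^2-k+1\ge n$.*

**Proof:** For $z\in[-1,1]^{n-1}$, define an instance supported on the standard basis. For $i<n$, the vector $e_i$ has probability $|z_i|/n$, and has label $1$ exactly when $z_i>0$. The vector $e_n$ has label $1$ and the remaining probability, which is at least $1/n$.

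Fix $\epsilon=1/(3n)$. Every $\epsilon$-good hypothesis is nonzero, so containment between good hypotheses is equality. Testing therefore gives agreement on these instances. Theorem 2 provides an $\ell$-list replicable algorithm with $\delta=1/(3\ell)$, where $\ell=ab$ or $\ell=k^2-k+1$.

The probability $p_h(z)$ that this algorithm outputs $h$ is continuous in $z$. The closed sets $C_h=\{z:p_h(z)\ge1/(2\ell)\}$ cover the cube. If $z\in C_h$, then $h$ belongs to the list for $z$. Hence no point lies in more than $\ell$ of these sets.

Moreover, $h$ is $\epsilon$-good throughout $C_h$, so $C_h$ cannot meet both facets $z_i=\pm1$. Lebesgue's theorem gives $\ell\ge n$. ■(Theorem 3)

## The Intuition Behind the Algorithm

Each run will compute $N$ candidate hypotheses $g_1,\dots,g_N$ and a weight $w_i\in[0,1]$ for each. A positive weight certifies that $g_i$ equals a canonical hypothesis determined by $i$ and the instance. At most $d=L-1$ weights will be less than $1$, and two runs will compute nearly the same weights. What remains is to choose a few indices of positive weight so that nearby weight vectors lead to overlapping choices.

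**Definition 4** *Let $W(N,d)$ be the set of $w\in[0,1]^N$ with at most $d$ coordinates less than $1$. An* $(a,b)$-rule for $d$ *consists of an integer $N$, a number $\eta\in(0,1]$, and, for each $w\in W(N,d)$, subsets $Q^{wk}(w)$ and $Q^{st}(w)$ of $\{i:w_i>0\}$. These must have sizes at most $a$ and $b$, and satisfy*
$$Q^{wk}(w)\cap Q^{st}(w')\neq\emptyset\quad\text{whenever }\|w-w'\|_\infty\le\eta .$$
*A* $k$-rule *is a $(k,k)$-rule with $Q^{wk}=Q^{st}$.*

A rule for $d$ is also a rule for any smaller value. Taking $w'=w$ shows that the chosen sets are never empty. The next lemma adapts the grid and triangular quorum systems.

**Lemma 4** *There is an $(a,b)$-rule for $ab-1$, and a $k$-rule for $k(k+1)/2-1$.*

**Proof:** In both cases take $N=d+1$ and $\eta=1/3$. Every $w\in W(N,d)$ has an entry equal to $1$.

For the first rule, arrange the indices in $b$ rows of length $a$. Let $Q^{wk}(w)$ consist of the positive entries of a row containing a $1$. Let $Q^{st}(w')$ consist of a heaviest entry of each row, omitting entries of weight $0$. In the row chosen for $w$, the entry selected for $w'$ has $w'_i\ge2/3$. Hence $w_i\ge1/3$, and $i$ lies in both sets.

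For the second rule, use rows of lengths $1,\dots,k$. Choose a row containing a $1$. Take its positive entries, together with a heaviest entry of each longer row, again omitting zeros. This gives at most $k$ indices. If $w$ and $w'$ choose the same row, they share an entry with $w_i=1$. Otherwise the preceding argument applies to the longer of their two rows. ■(Lemma 4)

The following theorem is our main technical result. We prove it in a later section.

**Theorem 5** *For every $\gamma>0$ and all sufficiently large $d$, there is a $k$-rule for $d$ with $k\le(1+\gamma)\sqrt d$. It has $N\le 2d$, and its $\eta$ depends only on $\gamma$.*

## The Main Algorithm

Fix a rule with parameters $N,\eta$ and a spacing $\alpha>0$. Define thresholds $\lambda_i=4\alpha i$ for $1\le i\le N$. Write $\mathrm{clip}(y)=\min(1,\max(0,y))$. Given a finite set $C$ of real *breakpoints*, put
$$w_i=\mathrm{clip}\Big(\frac{\mathrm{dist}(\lambda_i,C)}{\alpha}-1\Big).\tag{3}$$
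Three facts follow directly.

- If $w_i>0$, then no breakpoint lies in $[\lambda_i-\alpha,\lambda_i+\alpha]$.
- Each breakpoint makes at most one weight less than $1$, and can do so only if it lies in $(2\alpha,6N\alpha)$.
- Moving each breakpoint by at most $\eta\alpha$ changes each weight by at most $\eta$.

Let $L=L(\mathcal F)$ be finite, fix a rule for $L-1$, and fix an enumeration of $\mathcal F$. Set $\alpha=1/(12NL)$. Let $\mathcal A$ be an $L$-list replicable algorithm with parameters $\epsilon,\alpha$. We threshold its output frequencies, as in (Impagliazzo et al. 2022). There the runs share one random threshold; here the rule selects several.

**Main Algorithm:**

1. Run $\mathcal A$ independently $T=\lceil 8/(\delta\eta^2\alpha^2)\rceil$ times, and let $\hat p_h$ be the frequency of $h$.
2. For each $i$, let $g_i$ be the first $h$ with $\hat p_h>\lambda_i$.
3. Compute $w$ by (3), using the numbers $\hat p_h$ as breakpoints.
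4. Output $\{g_i:i\in Q^{wk}(w)\}$ and $\{g_i:i\in Q^{st}(w)\}$.

If some step is undefined, the output is arbitrary.

**Theorem 6** *Let $\mathcal F$ be any countable class, and let $L=L(\mathcal F)$.*

1. *$\mathcal F$ admits $(a,b)$-agreement if and only if $ab\ge L$.*
2. *For $k$-agreement, $k^2-k+1\ge L$ is necessary and $k(k+1)/2\ge L$ is sufficient.*
3. *For every $\gamma>0$ there is an $L_0$, independent of $\mathcal F$, such that $k\ge(1+\gamma)\sqrt L$ is sufficient whenever $L\ge L_0$.*

*Thus the least $k$ is $(1+o(1))\sqrt L$. If $\mathcal F$ is an antichain, all of these statements hold for testability.*

**Proof:** The necessary conditions follow from Theorem 2. By Lemma 4 and Theorem 5, it remains to show that the Main Algorithm achieves agreement with any rule for $L-1$.

Let $p_h$ be the probability that $\mathcal A$ outputs $h$. By (2), with probability at least $1-\delta$, two independent runs of the Main Algorithm both estimate every $p_h$ to within $\eta\alpha/2$. Assume they do.

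Every hypothesis outside the list of $\mathcal A$ has $p_h\le\alpha$, and so $\hat p_h\le2\alpha$. Some hypothesis in the list has $p_h\ge(1-\alpha)/L$, and so $\hat p_h\ge1/(2L)=6N\alpha$. Therefore every $g_i$ is defined, and at most $L-1$ weights are less than $1$.

The weight vectors of the two runs differ by at most $\eta$ in each coordinate. The rule thus supplies a common index, which has positive weight in both runs.

Whenever $w_i>0$, the conditions $\hat p_h>\lambda_i$ and $p_h>\lambda_i$ are equivalent for every $h$. Then $g_i$ is the first $h$ with $p_h>\lambda_i$, which does not depend on the run. It is $\epsilon$-good because $\lambda_i>\alpha$. This proves agreement, and Lemma 1 gives the statement about antichains. ■(Theorem 6)

## An Application to Parities

For parities we can compute candidates and breakpoints directly from the sample.

**Theorem 7** *The three statements of Theorem 6 hold for testability of $\mathrm{PAR}_n$, with $n$ in place of $L$. In particular, the least $k$ for which $\mathrm{PAR}_n$ is $k$-testable is $(1+o(1))\sqrt n$. The sample sizes are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, for fixed $\gamma$. The algorithms for statements 1 and 2 also run in polynomial time.*

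Stable chains of subspaces are used by (Noivirt, Sorrell and Tsfadia 2026) to learn parities replicably with shared randomness. Our chain is the classical principal partition of a matroid, and we prove the property we need.

For a distribution $\mu$ on the nonzero vectors and $\lambda>0$, call a subspace $S$ *$(\mu,\lambda)$-optimal* if it maximizes $\mu(S)-\lambda\dim S$.

**Lemma 8** *Suppose $|\mu(S)-\mu'(S)|\le\zeta$ for all subspaces $S$, and $\lambda>\lambda'+2\zeta$. Then every $(\mu,\lambda)$-optimal $S$ is contained in every $(\mu',\lambda')$-optimal $S'$.*

**Proof:** Let $r=\dim S-\dim(S\cap S')=\dim(S+S')-\dim S'$. Then
$$\lambda r\le\mu(S)-\mu(S\cap S')\le\mu(S+S')-\mu(S')\le\lambda'r+2\zeta .$$
The first inequality uses the optimality of $S$, and the last uses that of $S'$. Since $r$ is a nonnegative integer, $r=0$. ■(Lemma 8)

**Proof of Theorem 7:** The lower bounds are Theorem 3.

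For $1\le j\le n$, let $c_j(\mu)$ be the supremum of the $\lambda$ for which some $(\mu,\lambda)$-optimal subspace has dimension at least $j$, or $0$ if there is no such $\lambda$. By Lemma 8 with $\zeta=0$, all optimal subspaces have dimension at least $j$ when $\lambda<c_j(\mu)$. The lemma also gives $|c_j(\mu)-c_j(\mu')|\le2\zeta$ when $\mu$ and $\mu'$ differ by at most $\zeta$ on subspaces. Finally, $c_1(\mu)\ge1/n$, because the whole space beats $\{0\}$ when $\lambda<1/n$.

Take a rule for $n-1$, and set $\alpha=\epsilon/(12nN)$ and $\zeta=\eta\alpha/4$. There are at most $2^{n^2}$ subspaces. By Hoeffding's inequality, $T=O((n^2+\log(1/\delta))/\zeta^2)$ examples give an empirical distribution $\hat{\mathcal D}$ that is within $\zeta$ of $\mathcal D$ on all of them, except with probability $\delta/2$. Assume this holds in both runs.

Compute $w$ by (3) from the breakpoints $c_j(\hat{\mathcal D})$. Since $c_1\ge 1/n>6N\alpha$, we have $w\in W(N,n-1)$. The breakpoints of the two runs differ by at most $4\zeta=\eta\alpha$, so their weights differ by at most $\eta$.

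Let $S_i$ be a $(\hat{\mathcal D},\lambda_i)$-optimal subspace. By optimality it is spanned by sample points, so the labels determine the target on $S_i$. Let $g_i$ be the lexicographically first parity that agrees with the target there. Output the $g_i$ selected by the rule.

Suppose $w_i>0$. Then the optimal subspaces for $\hat{\mathcal D}$ at $\lambda_i+\alpha$ and at $\lambda_i-\alpha$ have equal dimension. By Lemma 8, both $S_i$ and every $(\mathcal D,\lambda_i)$-optimal subspace lie between them. So $S_i$ is the unique $(\mathcal D,\lambda_i)$-optimal subspace, and $g_i$ depends only on $i$ and the instance. Comparing $S_i$ with the whole space gives $\mathcal D(S_i)\ge1-\lambda_in\ge1-\epsilon/3$, so $g_i$ is $\epsilon/3$-good.

By (1), no false inclusion is reported. If $f_1=f_2$, the rule supplies a common hypothesis. If $f_2=0$, every hypothesis for $f_2$ is $0$, and the inclusion is again detected.

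It remains to bound the running time. An optimal subspace is the span of a subset $Y$ of the examples that minimizes $\lambda\,\mathrm{rank}(Y)-|Y|/T$. This function is submodular, so it can be minimized in polynomial time (Grötschel, Lovász and Schrijver 1981). Every breakpoint has the form $i/(Tj)$ with $0\le i\le T$ and $1\le j\le n$, so polynomially many minimizations locate them all. The rules of Lemma 4 can be evaluated in polynomial time. ■(Theorem 7)

## Improving the Number of Hypotheses

We now prove Theorem 5. A *Steiner system* with block size $M$ is a set $V$ of $m$ points with a family $\mathcal B$ of $M$-element subsets, called blocks, such that any two points $u\ne v$ lie in exactly one block $B_{uv}$. Each point lies in $q=(m-1)/(M-1)$ blocks, and there are $N=qm/M$ blocks. When $M$ is large, $q\approx\sqrt N$. For fixed $M$, such a system exists for all sufficiently large $m\equiv1\pmod{M(M-1)}$ (Wilson 1975).

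The indices of our rule will be the blocks. A run chooses a point $v$ and takes the heavy blocks through $v$. This meets the choice of a run at another point $u$, unless $B_{uv}$ is light.

Suppose a fraction $\beta$ of the blocks through $v$ are light. Omitting them saves $\beta q$ places in the list, and leaves about $\beta m$ points $u$ unserved. We will cover these points by other heavy blocks. If nearly every such block covers $M$ new points, we need only about $\beta m/M\approx\beta q$ of them, and the list has total length about $q$.

To find so efficient a cover for every pattern of weights, we need a quasirandom system. Throughout this section, $x=(x_1,\dots,x_M)$ is a uniformly random block in uniformly random order, and a bar denotes the mean of a function. Call the system *$\theta$-uniform* if
$$\Big|\mathbf E\prod_{j}\psi_j(x_j)-\prod_j\bar\psi_j\Big|\le\theta\qquad\text{for all }\psi_1,\dots,\psi_M:V\to[0,1].$$

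**Lemma 9** *For all $M\ge2$ and $\theta>0$ there is an $R$ such that a $\theta$-uniform Steiner system with block size $M$ exists for all sufficiently large $m\equiv1\pmod{R(R-1)}$.*

**Proof:** Choose $R$ so that there is a system with block size $M$ on $R$ points, and so that $M^2/R+M/\sqrt R\le\theta/2$. Take a system with block size $R$ on $m$ points. Replace each of its large blocks by an independently and randomly permuted copy of the first system. The result is a Steiner system with block size $M$.

By multilinearity, it suffices to check the $2^{Mm}$ tuples of indicator functions. Fix one. The quantity $\mathbf E\prod_j\psi_j(x_j)$ is an average of $m(m-1)/(R(R-1))$ independent variables in $[0,1]$, one for each large block. By Hoeffding's inequality it is within $\theta/2$ of its expectation, except with probability $e^{-\Omega(m^2)}$. For large $m$, this holds for all tuples simultaneously with positive probability.

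The expectation is the mean of $\prod_j\psi_j(u_j)$ over distinct random points $u_j$ of a random large block. Choosing the $u_j$ independently within that block changes the mean by at most $M^2/R$. It then becomes the expected product of the averages of the $\psi_j$ on the block.

Each of these averages has variance at most $1/R$. Indeed, two distinct points of a random large block form a uniform pair of distinct points of $V$, so their values have nonpositive covariance. The expected product is therefore within $M/\sqrt R$ of $\prod_j\bar\psi_j$. ■(Lemma 9)

For $g:\mathcal B\to[0,1]$, write $g(v)$ for the mean of $g$ over the blocks through $v$. In every Steiner system,
$$\frac1m\sum_{v}(g(v)-\bar g)^2\le\frac1M.\tag{4}$$
To see this, let $I$ be the point-block incidence matrix. The vector $y=I(g-\bar g)$ has entries $q(g(v)-\bar g)$, which sum to zero. Hence $II^{\mathsf T}y=(q-1)y$, and
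$$\|y\|^2=\langle I^{\mathsf T}y,\,g-\bar g\rangle\le\sqrt{qN}\,\|y\|.$$
The left side of (4) is thus at most $N/(qm)=1/M$.

The next lemma provides the cover. The function $s$ will mark the blocks that we may use, and $t$ those that we must replace.

**Lemma 10** *Let $0<\gamma\le1/20$ and $M\ge32/\gamma^3$. There is a $\theta>0$ such that the following holds in every $\theta$-uniform Steiner system with block size $M$ and sufficiently many points. Let $s,t:\mathcal B\to[0,1]$ have means $\sigma\ge\gamma$ and $\beta$, and put*
$$A=\{u\in V:\ s(u)\ge(1-\gamma)\sigma,\ \ t(u)\le\beta+\gamma\},$$
$$U_v=\{u\in A-\{v\}:\ t(B_{uv})=1\}.$$
*Then for all but at most $m/4$ points $v\in A$, the set $U_v$ can be covered by at most $(\beta+12\gamma)q$ blocks $B$ with $s(B)>0$.*

**Proof:** Set
$$\tau=\frac\gamma M,\qquad \rho=\frac{\gamma^3}{2M},\qquad \kappa=\frac{\rho\tau^M}4,\qquad K=2^{1+M/\kappa^2},$$
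$$\theta=\min\Big\{\frac{\kappa}{K^M},\ \frac1{2^{M+3}M^4K^2}\Big\}.$$
None of these depends on $m$. Write
$$\Lambda(\psi_1,\dots,\psi_M)=\mathbf E\Big[s(x)\prod_j\psi_j(x_j)\Big].$$
For a partition $P$ of $V$, let $P\psi$ be the function obtained by averaging $\psi$ on each part.

*Step 1: A partition that determines $\Lambda$.* We find a partition $P$ with at most $K$ parts, refining $\{A,V-A\}$, such that
$$|\Lambda(\psi_1,\dots,\psi_M)-\Lambda(\psi'_1,\dots,\psi'_M)|\le\rho\tag{5}$$
whenever all the functions take values in $[0,1/\tau]$ and $P\psi_j=P\psi'_j$ for every $j$. This is the weak regularity argument of (Frieze and Kannan 1999).

Start with $\{A,V-A\}$. Let $s_P$ be the conditional expectation of $s(x)$ given the parts containing $x_1,\dots,x_M$. Suppose that some sets $Y_1,\dots,Y_M$ satisfy
$$\Big|\mathbf E\Big[(s-s_P)(x)\prod_j1_{Y_j}(x_j)\Big]\Big|>\kappa.$$
Then refine $P$ by these sets. This multiplies the number of parts by at most $2^M$. By Cauchy–Schwarz, it increases $\mathbf E[s_P^2]\in[0,1]$ by more than $\kappa^2$. The process therefore stops with at most $K$ parts.

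Now take $\psi_j$ with values in $[0,1]$. By multilinearity, replacing $s$ by $s_P$ changes $\Lambda$ by at most $\kappa$. Apply $\theta$-uniformity to each of the at most $K^M$ tuples of parts. With a further error of at most $K^M\theta\le\kappa$, we obtain an expression that depends only on the $P\psi_j$. So two tuples with the same averages have values within $4\kappa$ of each other. Rescaling each function by $1/\tau$ gives (5).

*Step 2: For most $v$, the set $U_v$ has density at most $\beta+3\gamma$ in almost every part.* Define $e(u,v)=t(B_{uv})$ for $u\ne v$, and $e(v,v)=t(v)$. The row and column means of $e$ are $t(u)$ and $t(v)$. Let $r(u,v)$ be the average of
$$e(u',v)-t(u')-t(v)+\beta$$
over all $u'$ in the part containing $u$. Then $|r|\le2$, and $r$ has mean zero in each variable separately. Since averaging is an orthogonal projection, $\overline{er}=\overline{r^2}$.

Put
$$G(x)=\sum_{i<j}r(x_i,x_j),\qquad y=\binom M2\overline{r^2}.$$
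Each $(x_i,x_j)$ is a uniform pair of distinct points, and $t(x)=e(x_i,x_j)$. Hence $\mathbf E[t(x)r(x_i,x_j)]\ge\overline{r^2}-4/m$. Summing over pairs gives, for large $m$,
$$y\le\mathbf E[tG]+\tfrac14\le\sqrt{\mathbf E[G^2]}+\tfrac14.$$

If the $x_j$ were independent, the terms of $G$ would be orthogonal, and $\mathbf E[G^2]$ would equal $y$. Now $r(u,v)$ is a sum of at most $K$ terms of the form $1_C(u)r_C(v)$, where $C$ is a part and $|r_C|\le2$. So $G^2/4$ is a sum of at most $M^4K^2$ products $\prod_j\psi_j(x_j)$ with $|\psi_j|\le1$. Split each factor into its positive and negative parts and use $\theta$-uniformity. This gives
$$\mathbf E[G^2]\le y+2^{M+2}M^4K^2\theta\le y+\tfrac12.$$
The last two inequalities force $y\le2$, and so $\overline{r^2}\le8/M^2$.

By Markov's inequality, for all but $m/4$ points $v$, the mean of $r(\cdot,v)^2$ is at most $32/M^2$. Fix such a $v\in A$. Call a part *bad* if $r(\cdot,v)>\gamma$ on it. The bad parts contain at most $32m/(\gamma M)^2\le\gamma m/M$ points in all. In any part $C\subseteq A$ that is not bad, the density of $U_v$ is at most the mean of $e(\cdot,v)$ on $C$. This mean is at most
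$$\gamma+(\beta+\gamma)+(\beta+\gamma)-\beta=\beta+3\gamma.\tag{6}$$

*Step 3: A random greedy cover.* In the spirit of (Rödl 1985), we draw $T=\lceil(\beta+8\gamma)m/M\rceil$ blocks one at a time.

Before each draw, let $U$ be the set of points of $U_v$ that are still uncovered. Call a part *live* if $U$ has density at least $\tau$ in it. Put $\psi=1_U/P1_U$ on the live parts and $\psi=1$ elsewhere. Then $P\psi=1$ and $0\le\psi\le1/\tau$.

Draw a block $B$ with probability proportional to $s(B)\prod_{u\in B}\psi(u)$. This is possible because $\Lambda(\psi,\dots,\psi)\ge\sigma-\rho>0$ by (5). The block drawn has $s(B)>0$, and each of its points in a live part is a newly covered point of $U_v$.

Let $Z\subseteq A$ be a union of parts, with $|Z|=zm$. The definition of $A$ gives $\Lambda(1_Z,1,\dots,1)\ge(1-\gamma)\sigma z$. By (5), the conditional expectation of $|B\cap Z|$ at every draw is
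$$M\,\frac{\Lambda(1_Z\psi,\psi,\dots,\psi)}{\Lambda(\psi,\dots,\psi)}\ \ge\ M\,\frac{(1-\gamma)\sigma z-\rho}{\sigma+\rho}\ \ge\ M\Big((1-2\gamma)z-\frac\rho\gamma\Big).$$
Apply Azuma's inequality and take a union bound over the choices of $Z$. Except with probability $2^Ke^{-T\rho^2/(2\gamma^2)}$, the blocks $B_1,\dots,B_T$ satisfy
$$\sum_{i=1}^T|B_i\cap Z|\ge TM\Big((1-2\gamma)z-\frac{2\rho}\gamma\Big)\tag{7}$$
for every such $Z$. For large $m$ the failure probability is less than $1$, so we may fix an outcome satisfying (7).

Now let $Z$ be the union of the parts of $A$ that are not bad and are still live at the end. These parts were live throughout. By (6), the left side of (7) is therefore at most $(\beta+3\gamma)zm$. It follows that
$$(1-2\gamma)z-\frac{2\rho}\gamma\ \le\ \frac{\beta+3\gamma}{\beta+8\gamma}\,z\ \le\ (1-3\gamma)z,$$
and so $z\le2\rho/\gamma^2=\gamma/M$.

Every uncovered point of $U_v$ lies in $Z$, in a bad part, or in a part that is not live. Each case accounts for at most $\gamma m/M$ points. Each such point $u$ has $s(u)>0$, so one further block with $s(B)>0$ covers it. The total number of blocks is at most $(\beta+11\gamma)m/M+1$. Since $m/M\le q$, this is at most $(\beta+12\gamma)q$ for large $m$. ■(Lemma 10)

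One difficulty remains: two runs may disagree about which blocks are heavy. We let each run choose its own cutoff, and make the run with the higher cutoff responsible for meeting the other.

**Proof of Theorem 5:** It suffices to obtain $k\le(1+16\gamma)\sqrt d$ when $\gamma=1/J$ for an integer $J\ge20$. Set $M=24J^5$ and $\eta=\gamma^2/(8(J+2))$, and take $\theta$ from Lemma 10.

Use the smallest system provided by Lemma 9 that has $(1-\gamma)N\ge d$. The available values of $m$ form an arithmetic progression, so $N=(1+o(1))d/(1-\gamma)$ as $d\to\infty$. Since $N\ge(1-1/M)q^2$, we have
$$q\le(1+o(1))\frac{\sqrt d}{1-\gamma}.\tag{8}$$

*The rule.* Index the coordinates of $w\in W(N,d)$ by the blocks, and put $y_B=(J+2)w_B$. For $1\le j\le J$ define
$$s(B)=\mathrm{clip}(y_B-J-1),\qquad t_j(B)=\mathrm{clip}\big(2(j+1-y_B)\big),\qquad \pi_j(B)=1[y_B>j].$$
At least $\gamma N$ blocks have $w_B=1$, so $\sigma=\bar s\ge\gamma$.

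Call a point $v$ *typical* if $|g(v)-\bar g|\le\gamma^2/2$ for each of these $2J+1$ functions $g$. By (4) and Chebyshev's inequality, the fraction of points that are not typical is at most $(2J+1)\cdot4J^4/M\le1/2$.

Choose $j$ so that at most $\gamma N$ blocks have $j<y_B<j+1$. On all other blocks $t_j+\pi_j=1$, and therefore
$$\bar t_j+\bar\pi_j\le1+\gamma .$$

Apply Lemma 10 to $s$ and $t_j$. Every typical point belongs to $A$, so the conclusion of the lemma holds for some typical $v$. Let $Q(w)$ consist of

- the blocks through $v$ with $y_B>j$, and
- the blocks in the cover of $U_v$.

All of these blocks have positive weight, and
$$|Q(w)|\le(\bar\pi_j+\gamma)q+(\bar t_j+12\gamma)q\le(1+14\gamma)q.$$
By (8), this is at most $(1+16\gamma)\sqrt d$ for large $d$.

*The intersection property.* Let $\|w-w'\|_\infty\le\eta$, so that $|y_B-y'_B|\le\gamma^2/8$ for every block. Let $(j,v)$ and $(j',v')$ be the choices made for $w$ and $w'$. By symmetry, assume $j\ge j'$. Below, $s$, $t_j$, $A$ and $U_v$ refer to $w$.

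Replacing $w'$ by $w$ changes the functions $s$ and $t_j$ by at most $\gamma^2/4$ on each block. Since $v'$ is typical for $w'$, we obtain $|s(v')-\sigma|\le\gamma^2$ and $|t_j(v')-\bar t_j|\le\gamma^2$. Thus $v'\in A$.

Every block through $v'$ with $y_B>j+\frac12$ has $y'_B>j'$, and so belongs to $Q(w')$. It remains to find such a block in $Q(w)$. There are three cases.

- If $v=v'$, then $s(v)>0$, so some block through $v$ has $y_B>J+1$. This block belongs to $Q(w)$.
- If $v\ne v'$ and the block $B=B_{vv'}$ has $y_B>j+\frac12$, then $B$ belongs to $Q(w)$.
- Otherwise $t_j(B_{vv'})=1$, so $v'\in U_v$. The cover then contains a block $B$ through $v'$ with $s(B)>0$, that is, with $y_B>J+1$.

In every case $Q(w)\cap Q(w')\ne\emptyset$. ■(Theorem 5)

## Comments and Conclusion

A pool of $l$ targets can be handled as in (Kearns 1992), by giving each run the confidence parameter $\delta/l^2$. This increases the sample size but not the number of hypotheses. For parities, $(1+o(1))\sqrt n$ hypotheses per run therefore serve a pool of any size.

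The lower bounds for *testing* rely on the convention that hypotheses belong to $\mathcal F$. For instance, Kearns's algorithm tests parities with two hypotheses if it may output arbitrary affine subspaces. The results on *agreement* do not rely on this convention. Their proofs apply unchanged to any countable hypothesis class, with $L$ defined relative to that class.

Several questions remain open. The $o(1)$ term in our proof tends to zero very slowly, and we make no claim about the running time of the rule in Theorem 5. The bounds of Theorem 6 determine the least $k$ exactly for $L\le6$, but leave the values $3$ and $4$ possible at $L=7$. We have also not characterized the least $k$ for classes with an arbitrary inclusion order.

In conclusion, no fixed number of hypotheses suffices for the multiple hypothesis method, even on a class as simple as the parities. For antichains, the number needed is asymptotically the square root of the list replicability number, with leading constant exactly $1$.
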